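# Finding the Exact Optimal Value Group of a Sampled Categorical Database

Claude

*Autonomous unpublished manuscript*

**Abstract**—A categorical attribute with $n$ values is to be split into two groups so as to maximize the gini index, the entropy gain, or $\chi^2$ of a target attribute with $k$ classes. For fixed $k\ge3$, Morimoto, Fukuda, and Tokuyama solve this problem exactly in $O(n^{k-1})$ time by enumerating the vertices of a convex hull. We give an algorithm that is exact on every database, and whose exponent is four times smaller when the database is an independent sample from an arbitrary distribution. If $N$ records are sampled, the expected time is $O(N)+N^{(k-1)/4+o(1)}$, which is linear for $k\le4$. If the class-count vectors of the $n$ values are sampled and have polynomially bounded entries, it is $n^{1+o(1)}+n^{(k-1)/4+o(1)}$. For sampled records, we show that the exponent $(k-1)/4$ is optimal among methods that use only hand probing and convexity. We do not improve the worst-case bound.

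**Index Terms**—Value groups, binary segmentation, decision tree, zonotope, hand probing, anti-concentration.

## 1 Introduction

The best binary test on a categorical attribute is a vertex of a $k$-dimensional polytope that can have order $n^{k-1}$ vertices. Morimoto, Fukuda, and Tokuyama [16] find it by visiting all of them, and they propose faster procedures that settle for an approximation. We show that, on sampled data, the exact optimum can be found and certified at a much lower cost.

### 1.1 Value Groups of a Sampled Database

A database has $N$ records, each consisting of one of $n$ conditional values and one of $k$ classes. The *atom* of the $i$th value is the vector $x_i\in\mathbb Z_{\ge0}^k$ that counts its records in each class. A *value group* is a set of values. It splits the records into two segments, and we seek a group maximizing a given criterion.

We study two ways of producing a database from $m$ independent, identically distributed draws.

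- **Record sampling.** Each draw is a (value, class) pair from a finite set. Here $m=N$.
- **Value sampling.** Each draw is a nonzero atom with entries at most $m^c$, for a fixed $c$. Here $m=n$.

The distribution is arbitrary, is unknown to the algorithm, and may depend on $m$. We assume no density, margin, or uniqueness of the optimum.

### 1.2 Motivating Example

Suppose that a shop logs the product bought by each customer, together with one of four age groups, and wants to split its products according to the age of their buyers. Equal atoms can be merged, which leaves $O(N^{4/5})$ of them, so enumeration takes $O(N^{12/5})$ time. If the purchases are independent draws, our algorithm finds the same optimum in $O(N)$ expected time.

If the purchases are not independent, a bootstrap sample of the log, as used in bagging, is still an instance of record sampling. So are the synthetic databases in the experiments of [16].

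### 1.3 Main Results

Constants may depend on $k$ and $c$. We use a real RAM with floor, logarithm, and roots of polynomials of bounded degree. Values are named by integers of $O(\log N)$ bits.

**Theorem 1.1.** *Fix $k\ge3$, and let the criterion be the gini index, the entropy gain, or $\chi^2$. Algorithm 3.1 returns an optimal value group for every database. Under either sampling model, for every distribution and every fixed $A$, the following holds with probability at least $1-m^{-A}$ for large $m$. After the $n'$ distinct atoms have been computed, the algorithm takes time*
$$\bigl(n'+m^{(k-1)/4}\bigr)\,e^{O(\sqrt{\ln m})}.$$
*Its total expected time is $O(N)+N^{(k-1)/4+o(1)}$ under record sampling, and $n^{1+o(1)}+n^{(k-1)/4+o(1)}$ under value sampling.*

The table compares the upper bounds, with enumeration also allowed to merge equal atoms.

| $k$ | Records: enumeration | Records: Theorem 1.1 | Values: enumeration | Values: Theorem 1.1 |
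|---|---|---|---|---|
| 3 | $N^{3/2}$ | $N$ | $n^2$ | $n^{1+o(1)}$ |
| 4 | $N^{12/5}$ | $N$ | $n^3$ | $n^{1+o(1)}$ |
| 5 | $N^{10/3}$ | $N^{1+o(1)}$ | $n^4$ | $n^{1+o(1)}$ |
| 9 | $N^{36/5}$ | $N^{2+o(1)}$ | $n^8$ | $n^{2+o(1)}$ |

Under record sampling there is no gain when $n\le N^{1/4}$. Interleaving the two algorithms gives the smaller of their running times.

The same proof applies to Euclidean clustering.

**Corollary 1.2.** *Fix $d\ge2$ and $c$. For $n$ independent points from any distribution on $\{0,\dots,n^c\}^d$, an optimal 2-means clustering can be found in expected time $n^{1+o(1)}+n^{d/4+o(1)}$.*

Theorem 4.1 gives the matching lower bound for hand probing under record sampling.

## 2 Value Group

### 2.1 Stamp Points

As in [16], the *stamp point* of a group is the sum of its atoms. Let $T=\sum_i x_i$, and delete the classes with $T_j=0$. The convex hull of the stamp points is the zonotope $Z=\sum_i[0,x_i]$. Its support function is
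$$h(u)=\sum_i\langle x_i,u\rangle_+,\qquad a_+=\max(a,0).$$
A *hand probe* in direction $u$ returns a stamp point attaining $h(u)$. Merging parallel atoms changes neither $Z$ nor the maximum of a convex function on it.

### 2.2 Criteria for Segmentation

For a point $x$, put
$$w=\sum_jx_j,\quad \bar w=N-w,\quad p=\frac xw,\quad \bar p=\frac{T-x}{\bar w},\quad \pi=\frac TN .$$
Up to a positive factor, each criterion has the form
$$f(x)=w\psi(p)+\bar w\psi(\bar p)-N\psi(\pi)=wD(p,\pi)+\bar wD(\bar p,\pi),$$
where $D(p,q)=\psi(p)-\psi(q)-\langle\nabla\psi(q),p-q\rangle$.

For entropy, $\psi(p)=\sum_jp_j\ln p_j$, and we use the open domain $\Omega=\{0<x_j<T_j\text{ for all }j\}$.

The other criteria are *quadratic*: $\psi(p)=\sum_ja_jp_j^2$, and $\Omega=\{0<w<N\}$. The gini index has $a_j=1$, and $\chi^2$ has $a_j=1/\pi_j$. For Corollary 1.2 we also allow $a=(1,\dots,1,0)$.

In all cases $f$ is convex on $\Omega$. It extends continuously to the box $[0,T]$, where $0\le f\le N$ and $f(0)=f(T)=0$.

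We write $\nabla^2g[z]$ for $z^{\mathsf T}(\nabla^2g)z$, and $|z|$ for the ordinary Euclidean norm. Put $|z|_p^2=\nabla^2\psi(p)[z]$. If $\sum_j z_j=0$, then $|z|_p^2\ge|z|^2/k$.

### 2.3 Curvature of the Objective Functions

The square of the criterion has better curvature than the criterion itself. Define
$$F=\tfrac12f^2,\qquad \varphi(u)=\sup_{x\in\Omega}\bigl(\langle u,x\rangle-F(x)\bigr),\qquad \ell_u(x)=\langle u,x\rangle-\varphi(u).$$
Then $\ell_u\le F$ on $[0,T]$. Let OPT be the maximum of $F$ over the stamp points.

If all atoms are parallel to $T$, every group is optimal. Otherwise, for some atom, $x-w\pi$ has a coordinate of absolute value at least $1/N$. That atom has $f\ge N^{-3}/(2k)$. We may therefore assume that $N$ is large and $\mathrm{OPT}\ge N^{-7}$.

Let $B=2000k^3$. We write $a\lesssim b$ for $a\le(\ln N)^{O(1)}b$.

A *chart* consists of a direction $u_0$, a linear coordinate system for directions, and a box $W$. The Euclidean norm of these coordinates is denoted by $\|\cdot\|$. In these coordinates $W$ is axis-parallel, is centered at $0$, and has diameter at most $N$. We put $U=u_0+W$.

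**Lemma 2.1.** *From $T$, one can compute $(\ln N)^{O(1)}$ charts in $(\ln N)^{O(1)}$ time, with the following properties.*

*(a) On $u_0+BW$, the function $\varphi$ is $C^2$ and $\frac12\|z\|^2\le\nabla^2\varphi[z]\le2\|z\|^2$. For $u\in U$, we have $|u|\le N^{O(1)}$, and $\varphi(u)$ can be computed to within $N^{-23}$ in $(\ln N)^{O(1)}$ time.*

*(b) For each optimal stamp point $x^*$, some chart has a point $u^*\in U$ with $\ell_{u^*}(x^*)\ge\mathrm{OPT}-N^{-30}$.*

*(c) For each $u\in U$, at most one stamp point $x$ has $\ell_u(x)\ge\mathrm{OPT}-N^{-20}$.*

**Proof.** Call $x\in\Omega$ *regular* if $0<f(x)\le2N$ and, for entropy, all $x_j$ and $T_j-x_j$ are at least $N^{-42}$. Steps 1 and 2 concern regular points.

*Step 1: derivatives.* For $q\in\{\bar p,\pi\}$,
$$|\langle\nabla\psi(p)-\nabla\psi(q),z\rangle|\lesssim\sqrt{D(p,q)}\,|z|_p. \tag{1}$$
The same holds with $p$ and $\bar p$ exchanged. For quadratic criteria, (1) is the Cauchy–Schwarz inequality. For entropy, put $t_j=\ln(p_j/q_j)=O(\ln N)$. Then $D(p,q)=\sum_j p_j(t_j-1+e^{-t_j})$, and (1) follows from Cauchy–Schwarz and the inequality $t^2\le(2+t_+)(t-1+e^{-t})$.

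Let a dot denote the derivative along a vector $\xi$. Direct differentiation gives
$$\dot f=\dot wD(p,\bar p)+w\langle\nabla\psi(p)-\nabla\psi(\bar p),\dot p\rangle,\qquad
\nabla^2f[\xi]=w|\dot p|_p^2+\bar w|\dot{\bar p}|_{\bar p}^2. \tag{2}$$
Define $[\xi]\ge0$ by
$$f^2[\xi]^2=\nabla^2F[\xi]=\dot f^2+f\,\nabla^2f[\xi].$$
Thus $|\dot f|\le f[\xi]$ and $w|\dot p|_p^2\le f[\xi]^2$.

Put $\tau=wD(p,\bar p)$. Taking $\xi=x$ in (2) and using convexity gives $\tau=\langle\nabla f,x\rangle\ge f$. By (1) and (2), $\tau|\dot w|/w\lesssim(f+\sqrt{\tau f})[\xi]$. Together with the symmetric estimate, this gives
$$|\dot w|/w+|\dot w|/\bar w\lesssim[\xi]. \tag{3}$$
We have $\xi=w\dot p+\dot wp$ and $w|p|\le w+\sqrt{2kwf}=O(N)$. Hence $|\xi|\lesssim N[\xi]$, and so
$$\nabla^2F[\xi]\ge f^2N^{-4}|\xi|^2. \tag{4}$$

*Step 2: slow variation.* Let a prime denote the derivative along another vector $\zeta$. For entropy, put $\mu(\zeta)=\max_j|\zeta_j|/\min(x_j,T_j-x_j)$. For quadratic criteria, put $\mu=0$.

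The *tracked quantities* are $f$, $w$, $\bar w$, all $\nabla^2F[\xi]$ with $\xi\ne0$, and, for entropy, all $x_j$ and $T_j-x_j$. We claim that their logarithmic derivatives along $\zeta$ are $\lesssim[\zeta]+\mu(\zeta)$ in absolute value.

Only $\nabla^2F[\xi]$ needs a proof. Its derivative is
$$2\dot f\,\xi^{\mathsf T}(\nabla^2f)\zeta+f'\,\nabla^2f[\xi]+f\,(\nabla^2f[\xi])'.$$
The first two terms total at most $3f^2[\xi]^2[\zeta]$ in absolute value. For the third, write $w|\dot p|_p^2=|\xi-\dot wp|_p^2/w$. The derivative of this expression is
$$-w'|\dot p|_p^2-2\dot w\,\dot p^{\mathsf T}\nabla^2\psi(p)\,p'-w\sum_j\frac{\dot p_j^2}{p_j}\frac{p_j'}{p_j},$$
where the last sum occurs only for entropy. By (3), each term is $\lesssim f[\xi]^2([\zeta]+\mu(\zeta))$ in absolute value. The term with $\bar p$ is symmetric, so the claim follows.

Next define a norm on directions by
$$\sigma_x(z)=\frac{\sqrt{z^{\mathsf T}(\nabla^2F)^{-1}z}+|z|_\infty}{f},$$
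omitting $|z|_\infty$ for quadratic criteria. If $z=(\nabla^2F)\zeta$, then
$$\sigma_x(z)\lesssim[\zeta]+\mu(\zeta)\lesssim\sigma_x(z). \tag{5}$$
For quadratic criteria, (5) is an equality. For entropy, differentiate $\partial_jF=f\cdot\bigl(\ln\frac{x_j}{T_j-x_j}-\ln\frac w{\bar w}\bigr)$ and use (3). This gives
$$\left|\frac{z_j}f-\zeta_j\Bigl(\frac1{x_j}+\frac1{T_j-x_j}\Bigr)\right|\lesssim[\zeta],$$
which implies (5).

*Step 3: the charts.* Let $\varepsilon>0$ be specified below. Consider the $3k$ affine forms $x_j$, $T_j-x_j$, and $x_j-\pi_jw$. A *piece* is a nonempty polytope obtained by confining each form to an interval $\pm[b,(1+\varepsilon)b]$, where $b$ belongs to a geometric grid covering $[N^{-41},2N]$. Forms of the first two kinds must be positive. Some, but not all, of the forms of the third kind may instead be required to vanish. There are $O(\varepsilon^{-1}\ln N)^{3k}$ pieces. In each piece, choose a point $x_0$ by linear programming, and put $u_0=\nabla F(x_0)$.

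Let $\sigma_{x_0}(z)\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small inverse power of $\ln N$. Starting at $x_0$, solve $dx/dt=(\nabla^2F)^{-1}z$. While the tracked quantities stay within a factor of 2 of their initial values, we have $\sigma_x(z)\le4\varepsilon_0$. By Step 2, their logarithmic derivatives are then less than $1/2$ in absolute value. The solution therefore exists up to $t=1$ and stays within that factor.

Consequently, $u_0+z=\nabla F(x)$ for a regular point $x$, and $\nabla^2\varphi(u_0+z)=(\nabla^2F(x))^{-1}$. This gives the Hessian bounds in (a) for the norm
$$\|z\|^2=z^{\mathsf T}(\nabla^2F(x_0))^{-1}z.$$
The norm $\sigma_{x_0}$ is within a constant factor of a Euclidean norm. Diagonalizing that norm simultaneously with $\|\cdot\|$, we obtain an axis-parallel box $W$ such that, for a constant $c_0>0$,
$$\{\sigma_{x_0}\le c_0\varepsilon_0\}\subseteq W\subseteq\{\sigma_{x_0}\le\varepsilon_0/B\}.$$
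Its diameter is at most $N$. For $u\in U$, the maximizer defining $\varphi(u)$ has size $N^{O(1)}$ and lies at distance $N^{-O(1)}$ or more from the boundary of $\Omega$. On the convex region given by these bounds, $F$ is $N^{O(1)}$-Lipschitz. So $|u|\le N^{O(1)}$, and the ellipsoid method evaluates $\varphi(u)$ as required. This proves (a).

We also need $\nabla F$ to map the whole piece into $U$. Let $\zeta$ be the difference of two points of the piece. At every point of the piece,
$$|w'|\le\varepsilon\min(w,\bar w),\qquad \mu(\zeta)\le\varepsilon,\qquad |p_j'|\le2\varepsilon\min(p_j,|p_j-\pi_j|).$$
It follows that $|p'|_p^2=O(\varepsilon^2D(p,\pi))$. For entropy, this uses
$$\min(p_j,|p_j-\pi_j|)^2/p_j\le9(\sqrt{p_j}-\sqrt{\pi_j})^2,\qquad \sum_j(\sqrt{p_j}-\sqrt{\pi_j})^2\le D(p,\pi).$$
The same estimates hold for $\bar p$, so $\nabla^2f[\zeta]=O(\varepsilon^2f)$. Differentiating $f=wD(p,\pi)+\bar wD(\bar p,\pi)$ and applying (1) gives $|f'|\lesssim\varepsilon f$.

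Thus $[\zeta]+\mu(\zeta)\lesssim\varepsilon$. For small $\varepsilon$, the tracked quantities vary by at most a factor of 2 on the piece. Integrating (5) gives $\sigma_{x_0}(\nabla F(x)-u_0)\lesssim\varepsilon$ on the piece. A sufficiently small inverse power of $\ln N$ now serves as $\varepsilon$.

*Step 4: integer points.* For (b), let $\beta=N^{-40}$ and $y=(1-\beta)x^*+\beta T/2$. The point $y$ belongs to a piece, so $u^*=\nabla F(y)$ belongs to the corresponding $U$.

At $(1-b)x^*+bT/2$, the partial derivatives of $f$ are $O(N)$ for quadratic criteria and $O(\ln(N/b))$ for entropy. Hence $F(y)\ge\mathrm{OPT}-O(\beta N^3)$. Since $F(T/2)=0$, convexity gives $\langle u^*,x^*-y\rangle\ge0$. Therefore $\ell_{u^*}(x^*)\ge F(y)$, which proves (b).

For (c), let $y=\nabla\varphi(u)$, so that $\ell_u$ is the tangent plane of $F$ at $y$. Suppose that $x$ satisfies the inequality in (c). For $\frac14\le t\le\frac12$, the point $y+t(x-y)$ is regular and has $F\ge\ell_u\ge N^{-7}/8$. Taylor's formula and (4) give
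$$N^{-20}\ge F(x)-\ell_u(x)\ge N^{-11}|x-y|^2/32.$$
Thus $|x-y|<1/2$, which holds for at most one integer point. □

### 2.4 Related Work

For two classes, sorting solves the problem [4]. For more classes, an optimal group is cut off by a hyperplane [6], [7], and enumeration of these cuts gives the bound of [16]. Enumeration also underlies the exact algorithms for 2-means [13] and for convex maximization over zonotopes [12], [19]. For norm maximization over zonotopes, it is still reported as the best known exact method [9]. Both that problem and 2-means are W[1]-hard in the dimension [9], [2].

Faster approximation algorithms include the sampling method of [16] and the constant-factor approximations of impurity in [15]. Dudley's theorem [10] approximates a convex body to relative error $\varepsilon$ with $O(\varepsilon^{-(k-1)/2})$ facets. At the sampling error $\varepsilon=m^{-1/2}$, this is $O(m^{(k-1)/4})$. Theorem 1.1 reaches the exact optimum at essentially that cost.

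The smoothed analyses in [3] and [14] use continuous perturbations. Our models are discrete and allow degenerate data and exact ties.

Several of our tools are adapted from earlier work.

- Branch-and-bound with hand probes appears in [16]. Analyzing such a search by counting nearly optimal cells is standard [17].
- Step 2 above is an argument in the style of self-concordance [18].
- Lemma 3.3 uses approximate halfspace range searching in the manner of da Fonseca and Mount [8].
- Lemma 3.4 combines a Bernoulli decomposition with Sperner theory, as in [1].
- The chains and rapidly growing subsequences in Theorem 3.2 are Erdős–Szekeres arguments; see [5].

The main new step is Theorem 3.2. It shows, for every distribution, that the nearly optimal directions form few clusters at every scale.

## 3 Algorithms

### 3.1 Preparation

Fix a chart. The *gap* of a direction is
$$\gamma(u)=\varphi(u)+\mathrm{OPT}-h(u)\ge0.$$
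For $R>0$, let $K_R=(B-1)W\cap[-R,R]^k$ in the coordinates of the chart, and put $\nu_R(x)=\max_{z\in K_R}\langle x,z\rangle$. Note that $\nu_r\ge(r/R)\nu_R$ for $r\le R$.

**Lemma 3.1.** *For $u\in U$ and $z\in(B-1)W$, we have $\gamma(u+z)\le2\gamma(u)+2\|z\|^2$. Moreover, for every $R>0$,*
$$\sum_{i:\ |\langle x_i,u\rangle|\le\nu_R(x_i)/(2k)}\nu_R(x_i)\le4k\bigl(\gamma(u)+R^2\bigr). \tag{6}$$

**Proof.** The identity $(a+b)_++(a-b)_+-2a_+=(|b|-|a|)_+$ and Lemma 2.1(a) give
$$\gamma(u+z)+\gamma(u-z)+\sum_i\bigl(|\langle x_i,z\rangle|-|\langle x_i,u\rangle|\bigr)_+\le2\gamma(u)+2\|z\|^2.$$
This proves the first assertion. Now let $z$ run through the $k$ half-axes of $K_R$, and add the inequalities. We obtain
$$\sum_i\bigl(\nu_R(x_i)-k|\langle x_i,u\rangle|\bigr)_+\le2k\bigl(\gamma(u)+R^2\bigr),$$
which implies (6). □

Two directions with small gaps must be separated by atoms that cross the segment between them robustly. Put $\alpha=1/(400k^3)$.

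**Lemma 3.2.** *Let $u,u'\in U$ have gaps at most $\eta$, and suppose that $R=\|u'-u\|\ge\sqrt{80\eta}>0$. There is a set of atoms, called the atoms of the link $uu'$, and there are numbers $c_i>0$ with $\sum c_i\ge R^2/20$, such that each atom of the link satisfies the following.*

*(i) The numbers $\langle x_i,u\rangle$ and $\langle x_i,u'\rangle$ have opposite signs.*

*(ii) If $v\in U$, $\lambda\ge0$, and $\|v-u'-\lambda(u'-u)\|\le2\alpha\lambda R$, then $\langle x_i,v\rangle$ has the sign of $\langle x_i,u'\rangle$ and has absolute value at least $c_i/2$. The same holds with $u$ and $u'$ exchanged.*

**Proof.** For each atom satisfying (i), put $c_i=\min(|\langle x_i,u\rangle|,|\langle x_i,u'\rangle|)$. Since the gap of the midpoint is nonnegative,
$$\sum c_i=h(u)+h(u')-2h\bigl(\tfrac{u+u'}2\bigr)\ge R^2/8-2\eta\ge R^2/10.$$
Write $\nu=\nu_{2kR}$. Since $2k(u'-u)\in K_{2kR}$, these atoms satisfy $|\langle x_i,u\rangle|\le\nu(x_i)/(2k)$. By (6), their values $\nu(x_i)$ sum to at most $20k^3R^2$. Discard those with $c_i<\alpha\nu(x_i)$. This reduces $\sum c_i$ by at most $R^2/20$.

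For (ii), let $e=v-u'-\lambda(u'-u)$. Then $e\in2(1+\lambda)W$, and so $2e/(\alpha(1+\lambda))\in K_{2kR}$. A retained atom therefore has $|\langle x_i,e\rangle|\le(1+\lambda)c_i/2$. Taking the sign at $u'$ as positive, we get
$$\langle x_i,v\rangle\ge c_i+2\lambda c_i-(1+\lambda)c_i/2\ge c_i/2.\qquad\square$$

### 3.2 Batched Hand Probing

Answering each probe by a scan of the atoms would be too slow. We answer nearby probes together, with an error that is small wherever the gap is small.

**Lemma 3.3.** *Let $s\ge r>0$, and let $V\subseteq U$ be a finite set in an axis-parallel cube of side $s$. In time $O\bigl(n'+|V|+(s/r)^{k-1}\ln^k(2s/r)\bigr)$, one can compute for every $u\in V$ a stamp point $x(u)$ such that*
$$\langle u,x(u)\rangle\ge h(u)-2\gamma(u)-2r^2.$$
*The group producing any one of these points can be recovered within the same bound.*

**Proof.** Choose $v_0\in V$, so that $V\subseteq v_0+K_s$. An atom with $|\langle x_i,v_0\rangle|>\nu_s(x_i)$ has constant sign on $V$, and we treat it exactly.

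Choose $k$ corners $b_1,\dots,b_k$ of $v_0+K_s$ whose determinant has maximum absolute value. By Cramer's rule, every $u\in V$ equals $\sum_l t_lb_l$ with $|t_l|\le1$. Represent each remaining atom by $a=(\langle x_i,b_l\rangle)_l$. Then $0<|a|_\infty\le2\nu_s(x_i)$, and $a/|a|_\infty$ lies on a facet of $[-1,1]^k$. On each facet, a probe becomes an affine function of $d=k-1$ variables with slopes in $[-1,1]$.

Put $\delta=r/(4ks)$. It suffices to sum the atoms on the positive side of this function, making errors only where its absolute value is at most $\delta$. Indeed, a misplaced atom then satisfies
$$|\langle x_i,u\rangle|\le2\delta\nu_s(x_i)\le\nu_r(x_i)/(2k),$$
and (6) bounds the total loss by $2\gamma(u)+2r^2$.

Constant functions are handled directly. Scale any other function up until its largest absolute slope is 1. Let $\delta'=\delta/(C\ln(1/\delta))$ for a large constant $C$, and build a complete quadtree on the facet with leaves of side about $\delta'$.

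On a node of side $b$, the normalized functions that vanish somewhere in the node have a $\delta'$-net of size $O((b/\delta')^d)$ in the uniform norm. To obtain it, round the $d-1$ free slopes and the value at the center. For each net function we store a sum of atoms. At a leaf this is the empty sum. At an internal node we add one contribution from each child. If the function has constant sign on the child, the contribution is the sum of all or none of its atoms. Otherwise it is the child's entry for the rounded function.

Each level has $O(\delta'^{-d})$ entries and adds $O(\delta')$ to the error. A query is one lookup at the root. Every entry is the exact sum of a set of atoms, and unfolding the entry recovers that set. □

### 3.3 Multiscale Probing Algorithm

The *cells of scale $r$* in a chart are obtained by repeatedly halving each side of $U$ until its length is at most $r$.

**Algorithm 3.1 (Multiscale Probing)**

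1. Compute the atoms and merge equal ones. Handle bounded $N$, and the case in which all atoms are parallel, directly.
2. Construct the charts. Let $r$ be the least power of two that is at least $N$, and make each $U$ an active cell.
3. Repeat the following.
   - a. In each chart, group the centers of the active cells by a grid of cubes of side $rm^{1/4}$. Apply Lemma 3.3 to each nonempty group.
   - b. For each center $u$, compute a score $g(u)$ within $r^2$ of $\ell_u(x(u))$.
   - c. If $r\le N^{-11}$, return the group of the best stamp point $x(u)$ at this scale.
   - d. A cell *survives* if its score is within $(3k+4)r^2$ of the highest score at this scale, taken over all charts.
   - e. Halve $r$. The new active cells are the children of the survivors.

**Theorem 3.1.** *On every database, Algorithm 3.1 returns an optimal group. At scale $r$, the center of every survivor has gap at most $(6k+8)r^2$.*

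**Proof.** By Lemma 3.3,
$$\mathrm{OPT}-3\gamma(u)-3r^2\le g(u)\le\mathrm{OPT}-\gamma(u)+r^2. \tag{7}$$
Take $x^*$ and $u^*$ from Lemma 2.1(b), and put $\gamma^*(u)=\mathrm{OPT}-\ell_u(x^*)$. This function is at least $\gamma$, and it has the same Hessian as $\varphi$. Therefore $\gamma^*(u^*+z)\le2\gamma^*(u^*)+2\|z\|^2$ for $z\in W$.

The center $u$ of a cell containing $u^*$ thus has $\gamma(u)\le\gamma^*(u)\le kr^2$. If the cell is active, its score is at least $\mathrm{OPT}-(3k+3)r^2$, so it survives by (7). By induction, such a cell is active at every scale. Every survivor then has score at least $\mathrm{OPT}-(6k+7)r^2$, and (7) gives the bound on its gap.

At the last scale, both $\ell_u(x^*)$ and $\ell_u(x(u))$ exceed $\mathrm{OPT}-N^{-20}$. Lemma 2.1(c) gives $x(u)=x^*$. □

### 3.4 Analysis on Sampled Databases

Put $L=\ln m$. In both models, $\ln N=\Theta(L)$.

We replace $m$ draws by a Poisson number of draws with mean $m$. The original model is recovered by conditioning on an event of probability $\Omega(m^{-1/2})$. The *counts* are now independent Poisson variables. Under record sampling, they are the entries $x_{ij}$. Under value sampling, there is one count $Y_z$ for each possible vector $z$, and we merge its copies into the atom $Y_zz$.

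An atom is *typical* if each of its counts $Y$ satisfies $\sqrt{\mathbb EY}\le\sqrt Y+L$. Only counts with mean above $L^2$ can fail this condition, and there are at most $m$ of them. By the Poisson lower-tail bound, all atoms are typical except with probability at most $me^{-L^2/2}$.

#### 3.4.1 A Conditional Anti-Concentration Bound

Fix $\eta>0$, and put $\kappa=\eta\sqrt m$ and $\omega_0=\eta/(km)$. A *sign box* is a product of $k$ intervals in the original class coordinates. Each interval is either $[-\omega_0,\omega_0]$ or $\pm[\omega,2\omega]$, where $\omega=2^l\omega_0$ for an integer $l\ge0$.

Fix a base direction $\bar u$. Let $\theta_i=-1$ if $\langle x_i,\bar u\rangle>0$, and let $\theta_i=1$ otherwise. Define
$$H(v)=\sum_i(\theta_i\langle x_i,v\rangle)_+ .$$
Then $h(v)=\langle o,v\rangle+H(v)$, where $o$ is the sum of the atoms with $\theta_i=-1$.

Let $Q^-$ be a set of directions containing $\bar u$. A vector is *steady* on $Q^-$ if its inner product is positive throughout $Q^-$ or negative throughout $Q^-$. Let $\mathcal F(Q^-)$ be the following information. Under record sampling, it reveals the sign of each steady atom and all counts of the other atoms. Under value sampling, it reveals $Y_z$ for every $z$ that is not steady. This information increases with $Q^-$, and it determines $H$ on $Q^-$.

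**Lemma 3.4.** *Let $Q^-$ and $Q$ be fixed nonempty subsets of one sign box, with $\bar u\in Q^-$. Let $b$ be a fixed bounded function on $Q$, and let $t\ge2$. Let $\mathcal A$ be the event that both of the following hold.*

*(i) $-\eta\le\sup_Q(H-b)\le0$.*

*(ii) There is a set $I$ of typical atoms, steady on $Q^-$ and containing at most $m$ draws in total, such that*
$$c_i:=\inf_{v\in Q}\theta_i\langle x_i,v\rangle>0\quad(i\in I),\qquad \sum_{i\in I}\min(c_i/\kappa,1)\ge t.$$

*Then $\mathcal A$ is determined by $\mathcal F(Q^-\cup Q)$, and $\Pr(\mathcal A\mid\mathcal F(Q^-))\le L^{O(1)}t^{-1/2}$.*

**Proof.** The first assertion holds because the atoms in (ii) are not steady on $Q^-\cup Q$.

*Choosing the counts to resample.* Discard from $I$ each atom for which $c_i/\kappa$ is at most its number of draws divided by $m$. The sum in (ii) decreases by at most 1.

Consider record sampling first, and fix $v\in Q$. Every remaining atom has a class $j$ with $\theta_ix_{ij}v_j\ge c_i/k$. For this class, $|v_j|>\omega_0$. The $j$th interval of the sign box is therefore $\theta_i[\omega,2\omega]$, and $\omega x_{ij}\ge c_i/(2k)$.

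Some class $j$ serves atoms carrying at least $(t-1)/k$ of the sum. At the cost of a factor $k$ in the probability, we fix $j$ and keep only these atoms in $I$. Let $Y_i=x_{ij}$ for every steady atom whose $\theta_i$ is the sign of the $j$th interval. Condition on $\mathcal F(Q^-)$ and on all other counts. Decreasing $Y_i$ preserves steadiness and sign. Hence the $Y_i$ are independent Poisson variables, each conditioned to lie in an initial segment of the nonnegative integers.

Under value sampling, let the $Y_i$ be the counts of the steady vectors. Given $\mathcal F(Q^-)$, they are independent Poisson variables.

In both cases, the $i$th term of $H(v)$ is nondecreasing in $Y_i$ for every $v\in Q$. If $i\in I$ and $Y_i=y$, then $y\ge1$ and $c_i/\kappa>y/m$. Moreover, changing $Y_i$ by at least $\ell$ changes that term, at every $v\in Q$, by at least
$$\min\{c_i,\ \ell c_i/(2ky)\}. \tag{8}$$

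*Resampling.* Let $Y'$ be a conditionally independent copy of $Y$. For $i\in I$ with $Y_i=y$, put $\ell=\lceil\sqrt y/L\rceil$. We claim that
$$\Pr(|Y_i'-y|\ge\ell)\ge L^{-3}. \tag{9}$$
Let $\lambda$ be the mean before conditioning. By typicality, $\lambda\le(\sqrt y+L)^2$. Within the initial segment, the ratio of the probabilities of $a-1$ and $a$ is $a/\lambda$.

If $y\le L^2$, then $\ell=1$, and this ratio at $a=y$ is at least $1/(4L^2)$. This gives (9).

If $y>L^2$, then $\ell\le2\sqrt y/L$, and the ratio is at least $e^{-3L/\sqrt y}$ for $a\ge y-3\ell$. Shift the possible values in $(y-\ell,y+\ell)$ down by $2\ell$. The shifted set is disjoint from that interval and has at least $e^{-12}$ times its probability. This again gives (9).

Let $g_i$ be the infimum over $Q$ of the absolute change in the $i$th term when $Y_i$ is replaced by $Y_i'$. On the event in (9), inequality (8) gives $g_i\ge c_i/(2kL\sqrt y)$. Since $\kappa^2=\eta^2m$ and $c_i/\kappa>y/m$, we get
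$$\Bigl(\frac{g_i}\eta\Bigr)^2\ge\frac{c_i/\kappa}{(2kL)^2},\qquad g_i\ge\frac\eta m .$$
Define
$$S=\sum_{i:\ g_i\ge\eta/m}\min(g_i/\eta,1)^2.$$
A random variable in $[0,a]$ with mean at least $\rho a$ is at least $\rho a/2$ with probability at least $\rho/2$. Apply this to the sum of $\min(c_i/\kappa,1)$ over those $i\in I$ for which the event in (9) occurs. We find that, for each $Y$ in the event under consideration, $S\ge t/L^6$ with probability at least $L^{-3}/2$ over $Y'$. It therefore suffices to bound the probability that both (i) and $S\ge t/L^6$ hold.

*Counting subsets.* Condition on the unordered pairs $\{Y_i,Y_i'\}$, which determine $S$. By grouping the $g_i$ dyadically, we find $\delta\le1$ and $q$ indices with $g_i\ge\delta\eta$ such that $q\delta^2=\Omega(S/L)$. Fix the order in all other pairs.

In each of the $q$ pairs, $Y_i$ is independently the larger or the smaller member, with equal probability. Switching it to the larger member raises $\sup_Q(H-b)$ by at least $\delta\eta$. The subsets of the $q$ indices for which (i) holds thus contain no chain of more than $2/\delta$ sets.

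By Erdős's theorem [11], a family of subsets of a $q$-set with no chain of more than $a$ sets has at most $a\binom q{\lfloor q/2\rfloor}\le a2^q/\sqrt q$ members. The probability of (i) is therefore at most $2/(\delta\sqrt q)=O(\sqrt{L/S})$. □

#### 3.4.2 Clusters of Nearly Optimal Directions

**Theorem 3.2.** *For each fixed $A$ there is a number $\Gamma=e^{O(\sqrt L)}$ such that, in either sampling model and for large $m$, the following holds with probability at least $1-m^{-A}$. For every chart and every scale $r$ of Algorithm 3.1, put*
$$\eta=(6k+8)r^2,\qquad s=7\sqrt\eta\,m^{1/4}.$$
*Then every set of cell centers with gaps at most $\eta$ and pairwise distances at least $s$ has at most $\Gamma$ members.*

**Proof.** Put $t=\lceil e^{C\sqrt L}\rceil$ for a large constant $C$. Suppose that there are exactly $m$ draws, that all atoms are typical, and that the conclusion fails. We derive a sequence of events of the form in Lemma 3.4.

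*A nearly straight chain.* The set $U$ is covered by $L^{O(1)}$ sign boxes. Keep the centers in the most populous one.

Cover the space by a constant number $J$ of convex cones, in each of which any two unit vectors are at distance at most $\alpha$. Each cone defines a partial order. Label each center by its $J$ heights in these orders. Any two centers are comparable in some order, so their labels differ. Thus, if $\Gamma$ is $t^{2J}$ times the number of sign boxes, one of the orders has a chain of $t^2$ centers.

Measure position along this polygonal chain by arc length. The distance between two of its centers is at least half the arc length between them.

Apply Lemma 3.2 to each link of consecutive centers. Let $u''$ be any center of the chain, and let $v\in U$. If $\|v-u''\|$ is at most $\alpha$ times the distance from $u''$ to the nearer end of the link, then part (ii) of that lemma applies to $v$. In particular, an atom of a link changes sign exactly once along the chain, so different links have disjoint sets of atoms.

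Every link has length at least $s$. The numbers $c_i/2$ of its atoms therefore sum to at least $s^2/40\ge\kappa$.

*A rapidly growing subsequence.* Select every $t$th center, obtaining $t$ positions on a line. Repeatedly bisect the interval spanned by the current positions, retain a half containing at least half of them, and record the outer endpoint of the other half. Continue until one position remains, and let $\bar u$ be its center.

There are at least $\log_2t$ steps. The distance from the final position to an endpoint recorded at a given step is between half and all of the interval length at that step. Keep every second endpoint, and then keep those on the more populous side of $\bar u$. This gives at least $(\log_2t)/4$ centers, at arc distances $d_1<d_2<\cdots$ from $\bar u$, with $d_{l+1}\ge2d_l$.

Let $M=\lfloor(\log_2t)/12\rfloor$. For $1\le l\le M$, *block $l$* consists of the links between positions $d_{3l-2}$ and $d_{3l-1}$. It contains at least $t$ links. *Marker $l$* is the center at position $d_{3l}$. Its distance from every end of a link in block $l$, or in any later block, is at least $d_{3l}/4$.

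Choose a dyadic cube, in the chart coordinates, that contains marker $l$ and has diameter in $(\alpha d_{3l}/8,\alpha d_{3l}/4]$. Let $Q_l$ be its intersection with $U$ and the sign box, and put
$$Q_l^-=\{\bar u\}\cup Q_1\cup\dots\cup Q_{l-1}.$$
By Lemma 3.2, every atom of block $l$ is steady on $Q_l^-$. On $Q_l$ it has the opposite sign, with absolute value at least $c_i/2$. Each link contributes at least 1 to the sum in Lemma 3.4(ii), so that condition holds for $(Q_l^-,Q_l)$.

Condition (i) holds with $b(v)=\varphi(v)+\mathrm{OPT}-\langle o,v\rangle$. Indeed, $H-b=-\gamma\le0$, and $Q_l$ contains a marker.

*The union bound.* The data $T$, OPT, $o$, the chart, the scale, the sign box, and $\bar u$ have $m^{O(1)}$ possible values in total. Here we use that OPT is the value of $F$ at an integer point and that $\bar u$ is a cell center. Given $\bar u$, each cube has $O(L)$ possible sizes and $O(1)$ possible positions for each size.

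Fix all these data as parameters, without conditioning on them. If the chosen $T$ omits a class, omit from the model the counts that involve it. The $M$ events above are now fixed events, and the first $l-1$ of them are determined by $\mathcal F(Q_l^-)$. Successive applications of Lemma 3.4, followed by the union bound, give total probability at most
$$m^{O(1)}\bigl(L^{O(1)}t^{-1/2}\bigr)^M=\exp\bigl(O(L)-\Omega(C^2L)\bigr).$$
Add the probability of an atypical atom, and multiply by $O(\sqrt m)$ to return to exactly $m$ draws. For large $C$, the result is at most $m^{-A}$. □

#### 3.4.3 Running Time

**Lemma 3.5.** *At scale $r$, a ball of radius $s\ge r$ in a chart contains $O((s/r)^{k-1})$ centers of survivors.*

**Proof.** If some side of $U$ has not been halved, the centers lie on a grid of dimension at most $k-1$ and spacing at least $r/2$. The bound is then immediate.

Otherwise, every side of a cell has length in $(r/2,r]$. By Lemma 3.1 and Theorem 3.1, the gap is $O(r^2)$ throughout every survivor. No atom has opposite signs at two points of the same ray from the origin. By Lemma 3.2, each such ray therefore meets the union of the survivors in a set of diameter $O(r)$.

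Integrating in polar coordinates shows that the part of this union in a ball of radius $O(s)$ has volume $O(rs^{k-1})$. Each cell has volume $\Omega(r^k)$. □

**Proof of Theorem 1.1.** Correctness is Theorem 3.1. Suppose that the conclusion of Theorem 3.2 holds. At each scale and in each chart, take a maximal $s$-separated set of surviving centers. It shows that the survivors are covered by $\Gamma$ balls of radius $O(rm^{1/4})$.

Step 3a at the next scale therefore forms $O(\Gamma)$ groups. By Lemma 3.5, they contain $O(\Gamma m^{(k-1)/4})$ centers in total. There are $O(L)$ scales and $L^{O(1)}$ charts, so Lemma 3.3 gives the stated bound.

The algorithm always takes $N^{O(1)}=m^{O(1)}$ time. For large $A$, the exceptional event thus contributes $O(1)$ to the expectation.

Under value sampling, $n'\le n$. Under record sampling, radix sorting computes and merges the atoms in $O(N)$ time. There are $O(N^{k/(k+1)})$ distinct atoms with at most $N^{1/(k+1)}$ records, and at most $N^{k/(k+1)}$ atoms with more. Hence $n'e^{O(\sqrt L)}=o(N)$. □

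**Proof of Corollary 1.2.** Let $k=d+1$ and $E=dn^c+1$. Map a point $z$ to the atom $(z,E-\sum_j z_j)$, and use the quadratic criterion with $a=(1,\dots,1,0)$. Then $Ef$ is the between-cluster sum of squares, whose maximizers are the optimal 2-means clusterings. Apply the bound for value sampling. □

## 4 A Lower Bound for Hand Probing

Algorithm 3.1 can also be run with exact hand probes. On sampled databases it then uses $m^{(k-1)/4+o(1)}$ probes in expectation. Its correctness in that case needs only that $Z$ is an integer polytope in $[0,T]$. We show that such a method cannot have a smaller exponent, even if it also uses the central symmetry of $Z$.

**Theorem 4.1.** *Fix $k\ge3$, $\varepsilon>0$, and one of the three criteria. For every large $N$, there is a distribution for record sampling under which the following holds with probability $1-o(1)$. For every set of at most $N^{(k-1)/4-\varepsilon}$ directions, there is an integer point $y\in[0,T]$ such that $f(y)>\max_Zf$ and both $y$ and $T-y$ satisfy $\langle u,\cdot\rangle\le h(u)$ for all these directions $u$.*

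Adding $y$ and $T-y$ to the polytope thus preserves all the answers to the probes and changes the optimum.

**Proof.** Divide all atoms by $N$. Let $f_0$ be the criterion for the total vector $\pi=(1/k,\dots,1/k)$. For a small constant $\tau>0$, put
$$u_0=e_1-e_2,\qquad x_0=\pi/2+\tau u_0,\qquad K=\{x\in[0,\pi]:f_0(x)\le f_0(x_0)\}.$$
By symmetry, $\nabla f_0(x_0)$ is a positive multiple of $u_0$. By (2), the Hessian at $x_0$ is positive definite. The support function $h_K$ is therefore smooth near $u_0$. For $z\perp u_0$, define
$$\Phi(z)=h_K(u_0+z)-\langle x_0,u_0+z\rangle.$$
Both $\Phi$ and its gradient vanish at $0$. Its Hessian $\Sigma$ at $0$ is a positive multiple of the inverse of the restriction of $\nabla^2f_0(x_0)$ to $u_0^\perp$.

*Ridge functions.* As $\tau\to0$, that restriction tends to a form whose kernel is spanned by $\pi$. So, after normalization, $\Sigma$ has an eigenvector $b_1$ close to the direction of $\pi$ with eigenvalue 1, and its other eigenvalues $\lambda_l$ are small.

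Using the vectors $b_1\pm\sqrt{(k-2)\lambda_l}\,b_l$, where the $b_l$ are unit eigenvectors, we can write $\Sigma$ as a positive combination of matrices $aa^{\mathsf T}$. Each such $a$ lies in $u_0^\perp$ and has positive entries. The same is true of every form sufficiently close to $\Sigma$. By first subtracting small multiples, we may therefore include any prescribed finite set of such vectors in the combination.

Powers of linear forms from an open set span the homogeneous polynomials of each degree. Hence, for any fixed degree $J\ge4$, there are finitely many positive vectors $a_l\perp u_0$ and polynomials $g_l$ such that
$$\Phi(z)=\sum_lg_l(\langle a_l,z\rangle)+O(|z|^{J+1}),\qquad g_l(0)=g_l'(0)=0,\quad g_l''(0)>0.$$

*The distribution.* Put $\rho=N^{-1/(J+1)}$, $\Delta=N^{-1/4}$, and $\delta=N^{-1/2}\ln N$. For each $l$ and each $\sigma\in\Delta(\mathbb Z+\frac12)$ with $|\sigma|\le\rho$, create a *light* value with expected atom
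$$\Delta\,g_l''(\sigma)\,(a_l-\sigma u_0/2).$$
Its inner product with $u_0+z$ is $\Delta g_l''(\sigma)(\langle a_l,z\rangle-\sigma)$.

Add two *heavy* values, chosen so that the expected atoms positive at $u_0$ sum to $x_0$ and the others sum to $\pi-x_0$. The light values have total mass $O(\rho)$, so all entries are positive. They define the distribution.

Let $h_0$ be the support function of the expected atoms. The midpoint rule for the integral representing $g_l$ in terms of $g_l''$ has error $O(\Delta^2)$. Omitting the terms with $|\sigma|>\rho$ only lowers the sum. Hence
$$h_0(u_0+z)\le h_K(u_0+z)+O(N^{-1/2})\qquad\text{for }|z|=O(\rho).$$
For $|z|\le c_1\rho$, with a small constant $c_1$, the two support functions agree to within $O(N^{-1/2})$.

By Bernstein's inequality, the following hold with probability $1-o(1)$. Each light atom is within $O(N^{-5/8}\ln N)=o(\Delta^2)$ of its mean. Each heavy atom, and each sum over an interval of $\sigma$ for a fixed $l$, is within $O(\delta)$ of its mean.

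For any $|z|=O(\rho)$, at most one light atom for each $l$ then differs in sign from its mean. So $|h-h_0|=O(\delta)$ in these directions. Also $T=\pi+O(\delta)$, and hence $f=f_0+O(\delta)$ near $x_0$.

*The optimum.* A group that does not separate the heavy values has $f=O(\rho)$. Up to complementation, an optimal stamp point therefore lies within $O(\rho)$ of $x_0$. If it is outside $K$, the normal at its nearest point of $K$ is a multiple of $u_0+z$ with $|z|=O(\rho)$. The upper bound on $h$ shows that its distance from $K$ is $O(\delta)$. Thus $\max_Zf\le f_0(x_0)+O(\delta)$.

*Hidden points.* Choose $\Omega((\rho/\sqrt\delta)^{k-1})$ points $z_a$ in the ball $|z|\le c_1\rho/2$, at pairwise distances at least $3C_2\sqrt\delta$. Let $y_a$ be a point of $\mathbb Z^k/N$ nearest to $\nabla h_K(u_0+z_a)+C_1\delta u_0$.

For a large constant $C_1$, we have $f(y_a)>\max_Zf$, and the direction $u_0+z_a$ separates $y_a$ from $Z$. Strong convexity of $\Phi$ gives, for $|z|\le c_1\rho$,
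$$\langle u_0+z,y_a\rangle-h(u_0+z)\le O(C_1\delta)-\Omega(|z-z_a|^2).$$
For a large constant $C_2$, the right side is negative when $|z-z_a|=C_2\sqrt\delta$.

The directions $u$ with $\langle u,y_a\rangle>h(u)$ form a convex cone. This cone therefore lies inside the cone over the ball $\{u_0+z:|z-z_a|\le C_2\sqrt\delta\}$. These cones are disjoint for different $a$, so each direction excludes at most one $y_a$. Since $h(-u)=h(u)-\langle u,T\rangle$, each direction also excludes at most one $T-y_a$.

The number of points $y_a$ is $N^{(k-1)/4-(k-1)/(J+1)-o(1)}$. Taking $J$ large completes the proof. □

## 5 Concluding Remarks

For a fixed number of classes, independent sampling alone reduces the exponent of exact binary segmentation from $k-1$ to $(k-1)/4$, apart from an almost linear term. With at most four classes and sampled records, the expected time is linear. Randomness enters only the running time, since the answer is optimal on every input.

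The upper bound uses the curvature of the three criteria and does not cover arbitrary convex objectives. It concerns one split of a sampled database, and not later nodes of a tree whose records were selected by earlier splits. Its constants are large, and we have not evaluated it experimentally. Finally, Theorem 4.1 concerns hand probing only. Whether an algorithm that inspects the atoms can achieve a smaller exponent on every distribution remains open.
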